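\documentclass[11pt,a4paper,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{mathtools,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ER}{\texorpdfstring{\ensuremath{\exists\mathbb{R}}}{ER}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\Train}{\textnormal{\textsc{Train}}}
\newcommand{\ETRINV}{\textnormal{\textsc{ETR-Inv}}}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\softplus}{softplus}
\DeclareMathOperator{\poly}{poly}
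\DeclarePairedDelimiter\abs{\lvert}{\rvert}

\begin{document}

\title{Training Sigmoid, Softplus and GELU Networks\\ with Two Inputs and One Output\\ is \ER-Hard under Randomized Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least-squares training of fully connected neural networks with one hidden layer and a single output.
The number of hidden neurons is part of the input, and the weights are unrestricted.
For the ReLU activation function this problem lies in \NP; the \ER-hardness result of Bertschinger, Hertrich, Jungeblut, Miltzow and Weber [NeurIPS 2023] needs a second output.
We show that six widely used smooth activation functions behave differently.
For GELU and the error function, deciding whether a given target error can be reached is \ER-hard already with two inputs and one output.
The same holds under randomized reductions for the logistic sigmoid, tanh, softplus and SiLU.
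For the sigmoid and tanh, the problem also belongs to \ER.
Under the same kinds of reductions, it is \ER-hard to approximate the optimal error of an instance of size~$n$ within a factor $2^{2^{n^c}}$, for some $c>0$.
Unconditionally, some instances have rational solutions, but only ones with at least $2^{n^c}$ bits.
The main tool is a rigidity theorem for these activation functions: polynomially many data points in the plane suffice to force each hidden neuron onto its own line in a fixed arrangement.
\end{abstract}

\section{Introduction}

Networks with one hidden layer and one real-valued output are the basic model in the theory of neural networks.
They are the subject of the universal approximation theorems~\cite{Cybenko}, and fitting them by least squares is the textbook example of training.

For the ReLU activation function, the complexity of this task is understood.
The algorithm of Arora, Basu, Mianjy and Mukherjee~\cite{Arora} places it in \NP, and Froese and Hertrich~\cite{FH} proved that it is \NP-hard already with two inputs.
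Bertschinger, Hertrich, Jungeblut, Miltzow and Weber~\cite{BHJMW} showed that a second output changes the picture: training becomes \ER-complete, and so is as hard as solving arbitrary systems of polynomial equations over the reals.
Taken together, these results suggest that the algebraic difficulty of training arises when several outputs share hidden neurons, while scalar regression is a combinatorial problem.

Both hardness proofs count the lines along which a piecewise linear function bends, and both papers point out that smooth activation functions are beyond their methods.
Bertschinger et al.\ single out the sigmoid and softplus, for which they note that even decidability is unclear.
This is a large gap, because the sigmoid and tanh are the classical activation functions, and GELU and SiLU~\cite{GELU} are standard in current architectures.
The published hardness results that we know for these functions need either an unbounded number of inputs or an architecture that encodes the problem.

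We prove that least-squares training with \emph{two inputs and one output} is \ER-hard for all of them.
The reduction is deterministic for GELU and the error function, and randomized for the sigmoid, tanh, softplus and SiLU.
For the sigmoid and tanh we also show membership in \ER, which determines their complexity up to randomized reductions.
So the \NP-membership of scalar regression depends on the piecewise linearity of the ReLU.
Replacing the ReLU by its smooth variant GELU destroys it, unless $\NP=\exists\R$.

The main obstacle is that smooth neurons have no breaklines.
Each of them influences every data point, and neurons with large weights can cancel to high order, producing functions that resemble none of the summands.
It is therefore not clear that a feature of the data has to be produced by any particular neuron.
We overcome this by combining finite differences with Khovanskii's bound on the number of zeros of Pfaffian functions.

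\paragraph{Outline}
Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:results} the results.
We discuss their scope in Section~\ref{sec:discussion} and earlier work in Section~\ref{sec:related}.
Section~\ref{sec:ideas} explains the ideas of the reduction.
Sections~\ref{sec:membership} and~\ref{sec:hardness} prove membership and hardness, and Section~\ref{sec:precision} derives the results on approximation and precision.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Neural Networks}
Fix an activation function $\sigma\colon\R\to\R$.
A fully connected two-layer network with $d$ inputs, $m$ hidden neurons and one output computes a function
\[
 f(x)=\sum_{i=1}^m c_i\,\sigma(z_i(x)),
\]
where the \emph{output weights} $c_i$ are real numbers and the $z_i\colon\R^d\to\R$ are affine functions.

\begin{definition}
The decision problem $\Train(\sigma)$ is defined as follows.
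\begin{description}[nosep]
\item[Input:] Numbers $d$ and $m$ in unary, finitely many data points $(x;y)\in\Q^d\times\Q$, and a target error $\gamma\in\Q_{\ge0}$. Rationals are encoded as fractions of binary integers.
\item[Question:] Is there a network $f$ with $m$ hidden neurons whose \emph{error} $\sum_{(x;y)}(f(x)-y)^2$ is at most $\gamma$?
\end{description}
\end{definition}

\paragraph{Activation Functions}
Let $\sig(t)=1/(1+e^{-t})$ be the logistic sigmoid and let $\Phi$ be the standard normal distribution function.
The other functions that we consider are
\begin{gather*}
 \softplus(t)=\log(1+e^t),\qquad \mathrm{SiLU}(t)=t\sig(t),\qquad \mathrm{GELU}(t)=t\,\Phi(t),\\
 \tanh(t)=2\sig(2t)-1,\qquad \erf(t)=2\Phi(\sqrt2\,t)-1.
\end{gather*}
We isolate the properties that the reduction uses.
A function on $\R$ is \emph{Pfaffian} if it is a polynomial in $t,g_1(t),\dots,g_r(t)$, where the $g_i\colon\R\to\R$ are analytic and each $g_i'$ is a polynomial in $t,g_1,\dots,g_i$.

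\begin{definition}
\label{def:admissible}
A function $\sigma\colon\R\to\R$ is \emph{admissible} of \emph{order} $\kappa\in\{0,1\}$ if the following hold.
\begin{enumerate}[nosep,label=(A\arabic*)]
\item\label{A1} It is Pfaffian and Lipschitz continuous.
\item\label{A2} If $\kappa=0$, then $\sigma(t)+\sigma(-t)=1$ and $\sigma'(0)>0$. If $\kappa=1$, then $\sigma(t)-\sigma(-t)=t$.
\item\label{A3} For some sign $\varsigma\in\{\pm1\}$, the \emph{tail} $U(t)=\varsigma\,t^{-\kappa}\sigma(-t)$ is positive and strictly decreasing on $(0,\infty)$. As $t\to\infty$, we have $\log U(t)=-(\lambda+o(1))t^\nu$ for some $\lambda>0$ and some integer $\nu\ge1$.
\item\label{A4} For $K\ge2$, the real zeros of the derivative $\sigma^{(K)}$ have absolute value at most $2^{\poly(K)}$, and distinct ones have distance at least $2^{-\poly(K)}$.
\end{enumerate}
\end{definition}

Functions of order $0$ are smoothed steps; they increase strictly from $0$ to $1$.
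Functions of order $1$ are smoothed ReLUs.
Lemma~\ref{lem:admissible} shows that $\sig$, $\Phi$, softplus, SiLU and GELU are admissible.

\paragraph{Existential Theory of the Reals}
The class \ER{} consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution.
It satisfies $\NP\subseteq\exists\R\subseteq\mathsf{PSPACE}$~\cite{Canny}, and it is believed to be larger than \NP.
By a \emph{randomized reduction} we mean a randomized polynomial-time map that always sends yes-instances to yes-instances, and sends no-instances to no-instances with probability at least $2/3$.
A problem that is \ER-hard under such reductions is not in \NP{} unless $\exists\R\subseteq\mathsf{AM}$.

\section{Results}
\label{sec:results}

In the following three theorems, $\sigma$ is an admissible function, $\tanh$, or $\erf$.
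This includes the sigmoid, softplus, SiLU and GELU.

\begin{theorem}
\label{thm:main}
$\Train(\sigma)$ is \ER-hard under randomized reductions, even with only two inputs. Moreover:
\begin{itemize}[nosep]
\item For GELU and $\erf$, the reduction is deterministic.
\item For the sigmoid and $\tanh$, the problem lies in \ER{} for any number of inputs.
\item For the sigmoid and $\tanh$, the variant with two inputs and output weights restricted to $[-1,1]$ is \ER-complete under deterministic reductions.
\end{itemize}
\end{theorem}

Hardness persists if we only ask for a very rough estimate of the optimum.
Let $\mathrm{OPT}$ be the infimum of the error over all networks with the given number of hidden neurons.

\begin{theorem}
\label{thm:approx}
There is a constant $c>0$ for which the following problem is \ER-hard under randomized reductions, and under deterministic ones for GELU and $\erf$.
Given a training instance of size $n$ with two inputs, and an integer $N\ge2^{n^c}$ in binary, distinguish $\mathrm{OPT}\le2^{-3N}$ from $\mathrm{OPT}\ge2^{-2N}$.
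\end{theorem}

The last result needs no complexity assumption.

\begin{theorem}
\label{thm:precision}
There are a constant $c>0$ and infinitely many instances of $\Train(\sigma)$ with two inputs that have solutions with rational weights and biases, but for which every such solution needs at least $2^{n^c}$ bits. Here $n$ is the size of the instance.
\end{theorem}

\section{Discussion}
\label{sec:discussion}

\paragraph{Number of Output Neurons}
The ReLU is positively homogeneous.
With one output, the magnitude of an output weight can therefore be moved into the first layer, and training becomes convex once finitely many signs are guessed~\cite{Arora}.
A smooth neuron has one more effective parameter, its steepness, and the network depends on it nonlinearly.
This parameter replaces the second output of~\cite{BHJMW}.
Our hardness proof also allows an output bias and direct connections from the inputs to the output.

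\paragraph{Number of Input Neurons}
Padding with zeros gives hardness for every fixed $d\ge2$.
We do not settle the case $d=1$, because the construction relies on crossing lines.

\paragraph{Number of Hidden Neurons}
Our instances leave no spare neuron.
We make no claim about networks that are wider than necessary.

\paragraph{Target Error}
Unlike the reduction in~\cite{BHJMW}, ours uses a positive target error, so it says nothing about exact interpolation.
The multiplicative gap in Theorem~\ref{thm:approx} is very large, but the additive gap is very small.
We do not prove hardness of additive approximation.
The coordinates of our data points need polynomially many bits.

\paragraph{Size of the Weights}
The yes-instances that we construct have solutions whose weights are at most exponential in a polynomial of the input size.
The no-instances have no solutions of any size.
Thus hardness is not caused by weights that escape to infinity.

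\paragraph{Randomness}
Random bits are used only to choose one set of polynomially many points in $[0,1]$, and a good choice works for all instances with the same $m$.
The reduction is deterministic whenever sums of $m$ univariate neurons and an affine function have only polynomially many isolated real zeros.
We verify this for $\Phi$ and GELU, and do not prove it for the other functions.

\paragraph{Activation Function}
We give no upper bound for softplus, SiLU, GELU and $\erf$.
Our hardness proof does not cover non-analytic functions such as ELU, or functions with slowly decaying tails such as $\arctan$.

\section{Related Work}
\label{sec:related}

\paragraph{Complexity of Neural Network Training}
Jones~\cite{Jones}, Vu~\cite{Vu} and \v{S}\'ima~\cite{Sima} proved \NP-hardness results for small sigmoidal networks with an unbounded number of inputs.
Abrahamsen, Kleist and Miltzow~\cite{AKM} proved \ER-completeness for linear networks whose architecture encodes the formula.
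Hankala, Hannula, Kontinen and Virtema~\cite{Hankala} extended this approach to general activation functions.
In their model the architecture is arbitrary, identity neurons are available, and some weights may be frozen.
Sigmoid training is then equivalent to the existential theory of the reals with exponentiation.
Doron-Arad and Mossel~\cite{DM} study deep networks with polynomial activations and weights of bounded bit length.
None of these results concerns fully connected networks in fixed dimension.

Closest to our work are~\cite{BHJMW} and~\cite{FH}.
From~\cite{BHJMW} we take the idea of storing each variable along a stripe in the plane and imposing linear constraints by data points where stripes cross.

\paragraph{Ridge Functions}
It is classical that a sum of $m$ ridge functions is annihilated by a product of $m$ directional derivatives or differences~\cite{DS,Pinkus}.
Sussmann~\cite{Sussmann} showed that a minimal tanh network is determined, up to symmetries, by the function it computes.
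Our rigidity theorem is a quantitative statement of this kind for special target functions.
It uses only polynomially many approximate values and makes no assumption on the competing network.

\paragraph{Existential Theory of the Reals}
We refer to the compendium~\cite{Compendium} for an overview.
A recent preprint places \ER{} in the counting hierarchy~\cite{Meiburg}.
Miltzow and Schmiermann~\cite{MS} showed that addition and one well-behaved curved equality constraint suffice for \ER-hardness.
We use their idea of simulating squares by a Taylor expansion at a doubly exponentially small scale.

\section{Proof Ideas}
\label{sec:ideas}

\paragraph{Variables}
We fix $m$ lines with distinct slopes whose crossings are exponentially far apart.
Seen from a distance, a smooth neuron looks like a step or a ReLU.
Most data points prescribe this distant view, with one step or bend along each line.
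They leave open how quickly the transition happens.
The steepness $a_j$ of the transition at line $j$ is our variable.

\paragraph{Rigidity}
Along each line we place about $m$ parallel rows of data points, which we call rungs.
A network that nearly fits these points also nearly fits most of each rung.
By Khovanskii's bound, the set on which it does so has only exponentially many components.
Hence it contains a block of segments that are much longer than the distance between the rungs.

Suppose that no neuron is almost parallel to the line.
Then each neuron is constant along some vector that leads from one rung to the next and is short compared with the block.
Taking differences along all these vectors annihilates the network, whatever its weights are.
It does not annihilate a step or a bend.
So each line needs a neuron of its own.
Repeating the argument without annihilating that neuron isolates it, and lets us determine its position.

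\paragraph{Linear Dependencies and Squares}
A data point at vertical distance $1$ below line $j$ reads the value $U(a_j)$.
Near a crossing, such values add up, which gives linear constraints.
At distance $2$ we read a strictly convex function of $U(a_j)$.
Its second differences at a doubly exponentially small scale are squares, up to a constant factor and a negligible error.

\paragraph{Target Error}
These constraints have to hold with doubly exponential accuracy, but such a small target error cannot be written down.
We add three collinear data points whose labels deviate from an affine function in the pattern $(1,-2,1)$.
They cause a known rational error, which we take as the target.
The tail of one neuron reduces this error by a doubly exponentially small amount, and this saving is the entire budget for all other data points.

\section{\ER-Membership}
\label{sec:membership}

The following substitution is known from bounds on the VC dimension~\cite{BW}.

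\begin{proposition}
\label{prop:membership}
$\Train(\sig)$ and $\Train(\tanh)$ are in \ER, also when the output weights are restricted to $[-1,1]$.
\end{proposition}

\begin{proof}
Rescaling the inputs does not change the answer, so we may assume that all $x$ are integer vectors.
Write $z_i(x)=b_i+\sum_k w_{ik}x_k$ and use the positive variables $B_i=e^{b_i}$ and $W_{ik}=e^{w_{ik}}$.
Then $e^{z_i(x)}=B_i\prod_kW_{ik}^{x_k}$, which can be expressed by polynomially many equations using repeated squaring and inversion.
Both activation functions are rational functions of $e^{z_i(x)}$ with positive denominators.
The error bound thus becomes a polynomial system of polynomial size.
\end{proof}

\section{\ER-Hardness}
\label{sec:hardness}

We collect facts about univariate functions in Section~\ref{sec:univariate} and fix the geometry in Section~\ref{sec:preparing}.
Section~\ref{sec:frame} proves the rigidity theorem, Section~\ref{sec:registers} implements arithmetic, and Section~\ref{sec:global} combines the two.
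Until the end of Section~\ref{sec:global}, where we treat $\tanh$ and $\erf$, the function $\sigma$ is admissible of order $\kappa$.

\subsection{Smooth Neurons on a Line}
\label{sec:univariate}

\begin{lemma}
\label{lem:admissible}
The functions $\sig$ and $\Phi$ are admissible of order $0$. Softplus, SiLU and GELU are admissible of order $1$.
\end{lemma}

\begin{proof}
All five have bounded derivatives.
They are Pfaffian because $\sig'=\sig\cdot(1-\sig)$, $\softplus'=\sig$ and $\Phi''=-t\Phi'$.
The identities in~\ref{A2} are immediate.
The tail is $\sig(-t)$ for $\sig$ and SiLU, it is $\Phi(-t)$ for $\Phi$ and GELU, and it is $\softplus(-t)/t$ for softplus.
This gives~\ref{A3}, with $\varsigma=-1$ for SiLU and GELU.

For~\ref{A4}, call a nonzero integer polynomial \emph{small} if its degree and the bit lengths of its coefficients are at most $\poly(K)$.
Its roots have absolute value at most $2^{\poly(K)}$, and distinct roots have distance at least $2^{-\poly(K)}$~\cite[Chapter~10]{BPR}.
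For $\Phi$ and GELU and $K\ge2$, the $K$-th derivative is $\Phi'$ times a small polynomial, so we are done.

Next, $\sig^{(k)}=p_k(\sig)$, where $p_0(y)=y$ and $p_{k+1}=y(1-y)p_k'$.
For $1\le k\le K$, the polynomial $p_k$ is small and has degree $k+1$.
By Rolle's theorem it has $k+1$ simple roots in $[0,1]$, including $0$ and $1$.
So $\sig^{(k)}$ has $k-1$ real zeros $t_1,\dots,t_{k-1}$.
Apply the root bounds to $(2y-1)p_k$.
It follows that the points of $\mathcal P=\{0,t_1,\dots,t_{k-1}\}$ have absolute value at most $\poly(K)$, and that distinct ones have distance at least $2^{-\poly(K)}$.
This settles $\sig$ and softplus.

For SiLU, put $k=K-1$. Then $\sigma^{(K)}=t\sig^{(k+1)}+K\sig^{(k)}$.
The function $\sig^{(k)}$ is a constant multiple of $e^t(1+e^t)^{-k-1}\prod_i(e^t-e^{t_i})$.
Hence the zeros of $\sigma^{(K)}$ outside $\mathcal P$ are the zeros of
\[
 r(t)=\frac{\sigma^{(K)}(t)}{t\sig^{(k)}(t)}=\frac Kt+1+\sum_{i=1}^{k-1}\frac1{1-e^{t_i-t}}-(k+1)\sig(t).
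\]
For $\abs t$ above a suitable polynomial in $K$, this is within $1/2$ of $1$ or $-1$, which bounds the zeros.
The function $r$ is strictly decreasing on each component of $\R\setminus\mathcal P$.
So the closed interval between two distinct zeros of $\sigma^{(K)}$ meets $\mathcal P$.
Finally, $r(t)=K/t+\sum_i1/(t-t_i)+O(K)$, so $r$ has no zero within distance $2^{-\poly(K)}$ of $\mathcal P$.
This proves the separation.
\end{proof}

Let $\mathcal H_m$ be the set of univariate functions of the form
\[
 \phi(t)=\beta_0+\beta_1t+\sum_{i=1}^mc_i\,\sigma(a_it+b_i)
\]
with real parameters.
We use three published results.
\begin{itemize}
\item A Pfaffian function on $\R$ that is not identically zero has finitely many zeros. For members of $\mathcal H_m$, their number is at most some $Z=2^{\poly(m)}$ (Khovanskii~\cite{Khovanskii}; see also~\cite{GV}).
\item The family of sets $\{t:\phi(t)>0\}$ with $\phi\in\mathcal H_m$ has VC dimension at most $\poly(m)$ (Karpinski and Macintyre~\cite{KM}).
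\item In a finite set system of VC dimension $V$, a uniform random sample of size $\poly(V,1/\xi)$ meets, with probability at least $2/3$, every set that contains at least a fraction $\xi$ of the ground set (Haussler and Welzl~\cite{HW}).
\end{itemize}

\begin{definition}
A finite set $T\subseteq[0,1]$ is a \emph{$\xi$-test set} if, for every $\phi\in\mathcal H_m$ with $\phi\le0$ on $T$, the set $\{t\in[0,1]:\phi(t)>0\}$ has Lebesgue measure at most $\xi$.
\end{definition}

\begin{lemma}
\label{lem:test}
In time $\poly(m,1/\xi)$, one can sample a set of rationals that is a $\xi$-test set with probability at least $2/3$.
For $\Phi$ and GELU, one can compute a $\xi$-test set deterministically in this time.
\end{lemma}

\begin{proof}
Let $M$ be the least power of two with $M\ge2(Z+1)/\xi$, and consider the grid $\{1/M,\dots,M/M\}$.
The set where $\phi>0$ consists of at most $Z+1$ intervals.
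If its measure in $[0,1]$ exceeds $\xi$, then it contains at least a fraction $\xi/2$ of the grid.
So a random sample of polynomial size from the grid suffices.
If $Z$ can be taken polynomial in $m$, we use the whole grid.

We show that $Z=O(m^4)$ for $\Phi$ and GELU, by the Wronskian method of~\cite{VvdP}.
Here $\phi''$ is a sum of $m$ functions $p_ie^{q_i}$, where $p_i$ and $q_i$ are polynomials of degree at most two.
We may assume that $\phi''\not\equiv0$.
Choose a basis $g_1,\dots,g_k$ of the span of the summands from among them.
The Wronskian of $g_1,\dots,g_j$ is an exponential times a polynomial of degree at most $j(j+1)$.
It is not identically zero, since the $g_i$ are analytic and linearly independent.
So the $k$ Wronskians have $O(m^3)$ zeros in total.
On an interval where none of them vanishes, a nontrivial linear combination of the $g_i$ has at most $k-1$ zeros~\cite{Polya}.
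Thus $\phi''$ has $O(m^4)$ zeros, and so does $\phi$ by Rolle's theorem.
\end{proof}

For a function $g$ and a number or vector $v$, write $\Delta_vg(x)=g(x+v)-g(x)$.

\begin{observation}
\label{obs:crossing}
Let $h_1,\dots,h_K>0$ and $y_0<y_1<y_2$.
If the values of $\Delta_{h_1}\cdots\Delta_{h_K}\sigma$ at $y_0,y_1,y_2$ are nonzero and alternate in sign, then $\sigma^{(K)}$ has two distinct zeros in $[y_0,\,y_2+\sum_kh_k]$.
\end{observation}

\begin{proof}
Otherwise, one of the functions $g=\pm\sigma^{(K)}$ has the following property on this interval: it is nonpositive to the left of some point $y^*$ and nonnegative to the right of it.
The function $y\mapsto\int_y^{y+h}g$ inherits this property, since it is nonpositive for $y\le y^*-h$, nonnegative for $y\ge y^*$, and nondecreasing in between.
After $K$ such steps we arrive at $\pm\Delta_{h_1}\cdots\Delta_{h_K}\sigma$, which contradicts the alternation.
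\end{proof}

\subsection{Preparing the Reduction}
\label{sec:preparing}

An instance $\Psi$ of \ETRINV{} is a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$.
It is \emph{satisfiable} if it has a solution with all variables in $[\frac12,2]$.

\begin{theorem}[\cite{AAM}]
Deciding whether an instance of \ETRINV{} is satisfiable is \ER-complete.
\end{theorem}

We rewrite the three kinds of equations as
\[
 (x-1)^2=0,\qquad (x+y-z)^2=0,\qquad (x+y)^2-(x-y)^2-2^2=0.
\]
For each variable $x$ we add a new variable $x'$ and the \emph{range equation}
\[
 (4x-5)^2+x'^2-3^2=0,
\]
which is solvable exactly if $x\in[\frac12,2]$.
The resulting system $\Psi'$ has a real solution if and only if $\Psi$ is satisfiable.
Each of its equations has the form $\sum_k\pm L_k^2=0$, with at most three affine forms $L_k$ that have bounded integer coefficients.

\paragraph{Parameters}
The number $m\ge2$ of hidden neurons is determined in Section~\ref{sec:registers}.
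It is at least the number of variables and equations of $\Psi'$, and at most a constant multiple of it.
We set
\[
 D=2^{m^C},\qquad \Lambda=D^8,\qquad \omega=U(D^{3/2}),
\]
where the integer $C$ depends only on $\sigma$ and is chosen last.
The proof involves finitely many quantities of size $2^{\poly(m)}$ that do not depend on $C$.
We choose $C$ so large that all of them are at most $\sqrt D$.
Constants in $O(\cdot)$ depend only on $\sigma$.
The notation $o(1)$ refers to $D\to\infty$, so such terms can be made small by increasing $C$.
By~\ref{A3}, for fixed $c,k>0$ we may assume
\begin{equation}
\label{eq:omega}
 D^k\,U(cD^2)\le\omega\le D^{-k}.
\end{equation}

An integer polynomial of degree at most four in $k$ variables, with coefficients bounded by $B$, that is positive on $[-4,4]^k$ is at least $(2B)^{-2^{O(k)}}$ there~\cite[Theorem~1]{JPT}.
Applying this to the sum of the squared left-hand sides of $\Psi'$ gives the following.

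\begin{observation}
\label{obs:gap}
If a point with coordinates in $[-4,4]$ satisfies all equations of $\Psi'$ up to an error of $2^{-\sqrt D}$, then $\Psi$ is satisfiable.
\end{observation}

\paragraph{Lines}
Let $\alpha_1,\dots,\alpha_m$ be distinct integers of absolute value at most $3\cdot10^m$.
\emph{Line $j$} is the zero set of
\[
 \ell_j(x)=x_2-\alpha_jx_1-\Lambda\alpha_j^3.
\]
All data points will lie in $\Omega=[-D\Lambda,D\Lambda]^2$, where $\abs{\ell_j}\le D^2\Lambda=D^{10}$.
A point of $\Omega$ is \emph{far from line $j$} if $\abs{\ell_j}\ge\Lambda/4$ there.

Let $P_j(t,s)$ be the point with $x_1=t$ and $\ell_j=s$.
The \emph{stripe} of line $j$ consists of the points $P_j(t,s)$ with $0\le t\le\Lambda$ and $\abs s\le\Lambda/2$.
We have
\begin{equation}
\label{eq:difference}
 \ell_i-\ell_j=(\alpha_j-\alpha_i)\bigl(x_1+\Lambda(\alpha_i^2+\alpha_i\alpha_j+\alpha_j^2)\bigr).
\end{equation}
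Hence the stripe of line $j$ is far from every other line $i$, and $\ell_i$ is positive on it if and only if $\alpha_i<\alpha_j$.

\paragraph{Ideal Networks}
Let $H(s)=0$ for $s<0$ and $H(s)=s^\kappa$ for $s>0$.
Put $H(0)=\frac12$ if $\kappa=0$ and $H(0)=0$ if $\kappa=1$.
So $H$ is a step or a ReLU.
For a vector $a=(a_1,\dots,a_m)$ of positive \emph{steepness values}, define
\[
 F=\sum_{j=1}^mH(\ell_j),\qquad f_a=\sum_{j=1}^ma_j^{-\kappa}\sigma(a_j\ell_j).
\]
We call $f_a$ an \emph{ideal network}.
On the stripe of line $j$, the function $F$ equals $H(\ell_j)$ plus an affine function.
By~\ref{A2} and~\ref{A3}, for $s\ne0$,
\begin{equation}
\label{eq:tail}
 a_j^{-\kappa}\sigma(a_js)-H(s)=\pm\abs s^\kappa U(a_j\abs s),\qquad\text{with sign $\varsigma$ if $s<0$.}
\end{equation}
By~\eqref{eq:omega}, this has absolute value at most $\omega/m$ if $a_j\ge D^{-5}$ and $s=\ell_j(x)$ for a point $x$ far from line $j$.

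\subsection{The Frame}
\label{sec:frame}

Put $K=m+5$ and $h=2D^2$.
The \emph{rung heights} are the $R=K+3$ numbers $(k+\frac12)h$ with $k=-K,\dots,2$.
Let $T$ be a $\frac1{4R}$-test set.
The \emph{frame} contains the following points in the stripe of each line $j$:
\begin{itemize}[nosep]
\item the \emph{rung points} $P_j(\Lambda\tau,s)$, for all $\tau\in T$ and all rung heights $s$;
\item the eight \emph{posts} $P_j(t,s)$ with $t\in\{0,\Lambda\}$ and $s\in\{\pm\Lambda/4,\pm\Lambda/2\}$;
\item only if $\kappa=0$, the two \emph{anchors} $P_j(0,0)$ and $P_j(\Lambda,0)$.
\end{itemize}
Each frame point $x$ has label $F(x)$.

When we analyze an arbitrary network, we allow an additional affine term $A$, so that $f=A+\sum_ic_i\sigma(z_i)$.
By~\ref{A2}, we can then \emph{flip} a neuron without changing $f$: we replace $z_i$ by $-z_i$, adjust $A$, and negate $c_i$ if $\kappa=0$.

\begin{theorem}[Rigidity]
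\label{thm:rigidity}
Let $f=A+\sum_{i=1}^mc_i\sigma(z_i)$ satisfy $\abs{f-F}\le\eta$ at all frame points, where $\eta\le D^{-5}$.
Put $\varepsilon=D^4(\eta+\omega)$.
After renumbering and flipping neurons, there are $a_1,\dots,a_m\ge D^{-5}$ such that, for all $j$:
\begin{enumerate}[nosep,label=(\roman*)]
\item\label{R1} $\abs{f-f_a}\le\varepsilon$ on $\Omega$.
\item\label{R2} $\abs{c_ja_j^\kappa-1}\le\varepsilon$, and $\abs{z_j-a_j\ell_j}\le a_j^\kappa\varepsilon$ on $\Omega$.
\item\label{R3} Far from line $j$, the function $z_j$ has the sign of $\ell_j$, and $\abs{c_j\sigma(z_j)-c_jH(z_j)}\le\omega/m$.
\end{enumerate}
Here $a_j$ is the coefficient of $x_2$ in $z_j$ if $\kappa=0$, and $a_j=1/c_j$ if $\kappa=1$.
\end{theorem}

We prove this in four steps, under the hypotheses of the theorem.
The first passes from points to segments.

\begin{claim}
\label{cl:segments}
For each $j$ there is an interval $[t_j-D^7,t_j+D^7]\subseteq[0,\Lambda]$ such that $\abs{f-F}\le2^{-K-1}$ at $P_j(t,s)$, for all $t$ in this interval and all rung heights $s$.
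\end{claim}

\begin{proof}
The function $F$ is affine along each rung.
So the $2R$ functions $\tau\mapsto\pm(f-F)(P_j(\Lambda\tau,s))-\eta$ agree on $[0,1]$ with members of $\mathcal H_m$.
They are nonpositive on $T$.
Hence they are simultaneously nonpositive on a subset of $[0,1]$ of measure at least $\frac12$.
The zeros of those that do not vanish identically cut $[0,1]$ into at most $2RZ+1$ open intervals, on each of which all signs are constant.
Therefore all $2R$ functions are nonpositive on an interval of length at least $1/(4RZ+2)>2/D$.
Since $\Lambda/D=D^7$ and $\eta\le2^{-K-1}$, the claim follows.
\end{proof}

Fix $j$ and use the coordinates $(t,s)$ given by $P_j$.
A \emph{ladder operator} for line $j$ is a product $\nabla=\Delta_{v_1}\cdots\Delta_{v_K}$ with $v_k=(\theta_k,h)$ and $\sum_k\abs{\theta_k}\le D^7$.
We evaluate it at the three points $(t_j,s_r)$, where $s_r=(r-K+\frac12)h$ and $r=0,1,2$.
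This involves only points covered by Claim~\ref{cl:segments}, so there $\abs{\nabla f-\nabla F}\le\frac12$.
As $\nabla$ annihilates affine functions, $\nabla F(t_j,s_r)=\Delta_h^KH(s_r)$.
For $r=0,1,2$, this equals $(h/2)^\kappa$ times
\[
 1,\qquad 3^\kappa-K,\qquad 5^\kappa-3^\kappa K+\tbinom K2,
\]
respectively.
The last number is $(K-1)(K-2)/2$ or $(K-2)(K-5)/2$.
Since $K\ge6$, every ladder operator satisfies
\begin{equation}
\label{eq:signs}
 \nabla f(t_j,s_0)>0,\qquad\nabla f(t_j,s_1)<0,\qquad\nabla f(t_j,s_2)>0.
\end{equation}

Write $z_i(P_j(t,s))=w_is+b_{ij}t+\text{const}$.
Here $w_i$ is the coefficient of $x_2$ in $z_i$, and $b_{ij}-b_{ik}=(\alpha_j-\alpha_k)w_i$.
We say that neuron $i$ is \emph{aligned} with line $j$ if $\abs{b_{ij}}<D^{-4}\abs{w_i}$.

\begin{claim}
\label{cl:aligned}
After renumbering, neuron $j$ is aligned with line $j$ and with no other line.
\end{claim}

\begin{proof}
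Suppose that neuron $i$ is not aligned with line $j$.
Put $\theta_i=-hw_i/b_{ij}$, or $\theta_i=0$ if $b_{ij}=0$, in which case $w_i=0$ as well.
Then $\abs{\theta_i}\le2D^6$, and $z_i$ is invariant under translation by $(\theta_i,h)$.
So $\Delta_{(\theta_i,h)}$ annihilates neuron $i$.

If no neuron is aligned with line $j$, then these $m$ vectors and five copies of $(0,h)$ define a ladder operator.
Difference operators commute, so $\nabla f=0$, which contradicts~\eqref{eq:signs}.
Thus every line has an aligned neuron.
The slopes are distinct integers, so no neuron is aligned with two lines.
As there are $m$ lines and $m$ neurons, the claim follows.
\end{proof}

We flip neurons so that all $w_j$ are positive.

\begin{claim}
\label{cl:position}
We have $w_j\ge D^{-4}$, and $\abs{z_j/w_j-\ell_j}\le4D^5$ on $\Omega$.
\end{claim}

\begin{proof}
For $i\ne j$ we have $\abs{b_{ij}}\ge w_i-\abs{b_{ii}}\ge w_i/2$.
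So the numbers $\theta_i$ from the previous proof satisfy $\abs{\theta_i}\le2h$.
Form a ladder operator from these $m-1$ vectors and six copies of $(0,h)$.
It annihilates $A$ and all neurons except neuron $j$.
Since $\abs{b_{jj}}<D^{-4}w_j$, its $k$-th vector increases $z_j$ by some $h_k\in(0,2hw_j]$.
With $z^*=z_j(P_j(t_j,0))$, we get
\[
 \nabla f(t_j,s)=c_j\,(\Delta_{h_1}\cdots\Delta_{h_K}\sigma)(z^*+w_js).
\]
By~\eqref{eq:signs} and Observation~\ref{obs:crossing}, the function $\sigma^{(K)}$ has two distinct zeros within distance $2Khw_j\le D^3w_j/2$ of $z^*$.
By~\ref{A4}, they are at least $1/D$ apart and have absolute value at most $D$.
The first fact gives $w_j\ge D^{-4}$.
The second gives $\abs{z^*}\le D+D^3w_j\le2D^5w_j$.
Finally, on $\Omega$,
\[
 \abs{z_j/w_j-\ell_j}=\abs{z^*+b_{jj}(x_1-t_j)}/w_j\le2D^5+D^{-4}\cdot2D\Lambda=4D^5.\qedhere
\]
\end{proof}

At a point far from line $j$, it follows that $z_j$ has the sign of $\ell_j$, that $\abs{z_j}\ge D^4/8$, and that $\abs{z_j/w_j}\le2D^{10}$.
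Put $d_j=c_jw_j^\kappa$.
At such a point, \eqref{eq:omega} yields
\begin{equation}
\label{eq:far}
 \abs{c_j\sigma(z_j)-c_jH(z_j)}=\abs{d_j}\,\abs{z_j/w_j}^\kappa\,U(\abs{z_j})\le\abs{d_j}\,\frac{\omega}{2m}.
\end{equation}
So far, the $d_j$ could be arbitrarily large.
The posts rule this out.
Define the affine functions
\[
 e_j=c_jz_j^\kappa-\ell_j^\kappa,\qquad A_j=A+\sum_{i:\,\alpha_i<\alpha_j}e_i,
\]
where $e_j$ is the constant $c_j-1$ if $\kappa=0$.
Put $\eta_1=\eta+\omega$.

\begin{claim}
\label{cl:amplitude}
We have $\abs{d_j-1}\le8\eta_1$, and $\abs{A_j}\le\eta_1$ at the four posts below line $j$.
On $\Omega$, both $\abs A$ and $\abs{e_j}$ are $O(D^2\eta_1)$.
\end{claim}

\begin{proof}
Let $M=\max_j\abs{d_j}$ and $\eta'=\eta+M\omega/2$.
The posts are far from all lines.
By~\eqref{eq:far}, the function $A+\sum_ic_iH(z_i)-F$ has absolute value at most $\eta'$ at every post.
At the posts of line $j$, it equals $A_j$ below the line and $A_j+e_j$ above it.
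Linear extrapolation along the two vertical lines $t=0$ and $t=\Lambda$ gives $\abs{A_j}\le7\eta'$ at the upper posts.
Hence $\abs{e_j}\le8\eta'$ there.

The number $d_j-1$ equals $e_j$ if $\kappa=0$, and it equals $\partial e_j/\partial s$ if $\kappa=1$.
In both cases $\abs{d_j-1}\le8\eta'$.
Taking the maximum over $j$ gives $M\le1+8\eta+4M\omega$.
So $M\le2$ and $\eta'\le\eta_1$.

In the coordinates of line $j$, the square $\Omega$ satisfies $\abs t\le D\Lambda$ and $\abs s\le D^2\Lambda$.
An affine function that is $O(\eta_1)$ at the four upper posts, or at the four lower posts, is therefore $O(D^2\eta_1)$ on $\Omega$.
This applies to $e_j$.
It also applies to $A$, which equals $A_j$ for the line of smallest slope.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
By Claim~\ref{cl:amplitude}, we have $\frac12\le d_j\le2$.
Thus~\ref{R3} follows from~\eqref{eq:far}.

Suppose that $\kappa=1$.
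Put $a_j=1/c_j=w_j/d_j\ge D^{-5}$.
Then $z_j-a_j\ell_j=a_je_j$, which gives~\ref{R2}.
Since $\sigma$ is Lipschitz, $c_j\sigma(z_j)$ differs from $a_j^{-1}\sigma(a_j\ell_j)$ by $O(\abs{e_j})=O(D^2\eta_1)$ on $\Omega$.

Suppose that $\kappa=0$.
Put $a_j=w_j$, and note that $c_j=d_j=1+O(\eta_1)$.
At the anchors of line $j$, the difference $f-F$ is within $\omega$ of $A_j+c_j\sigma(z_j)-\frac12$.
Extrapolating from the lower posts gives $\abs{A_j}\le3\eta_1$ there.
So $\sigma(z_j)=\frac12+O(\eta_1)$ at both anchors.
As $\sigma$ is strictly increasing and $\sigma'(0)>0$, this implies $z_j=O(\eta_1)$ at both anchors.
The affine function $z_j-a_j\ell_j$ depends only on $x_1$, so it is $O(D\eta_1)$ on $\Omega$.
This gives~\ref{R2}, and it shows that $c_j\sigma(z_j)$ differs from $\sigma(a_j\ell_j)$ by $O(D\eta_1)$ on $\Omega$.

In both cases, summing over $j$ and adding $A$ gives $\abs{f-f_a}=O(mD^2\eta_1)\le\varepsilon$ on $\Omega$.
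\end{proof}

\subsection{Registers and Constraints}
\label{sec:registers}

We now encode $\Psi'$ in the steepness values.
Define an increasing function $G$ on the range of $U$ by
\[
 G(U(a))=2^\kappa U(2a),
\]
and put $G(v)=0$ for $v\le0$.

\begin{lemma}
\label{lem:convex}
There is a rational $u>0$ such that $(0,3u]$ lies in the range of $U$, the functions $U^{-1}$ and $G$ are analytic on $(0,3u]$, we have $G''>0$ there, and $G(2u)\le u/10$.
\end{lemma}

\begin{proof}
By~\ref{A3}, we have $0<G(v)=o(v)$ as $v\downarrow0$.
Let $V(a)=2^\kappa U(2a)$.
After multiplication by a power of $a$, the functions $U'$ and $U'V''-U''V'$ are Pfaffian.
So each has finitely many zeros or vanishes identically, and $U'$ does not vanish identically.
Thus $U^{-1}$ and $G$ are analytic on some interval $(0,v_0)$.
Since $G''(U(a))=(U'V''-U''V')/U'^3$, we may assume that $G''$ is positive throughout this interval or nonpositive throughout it.
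In the second case $G(v)/v$ would be nonincreasing, which contradicts $0<G(v)=o(v)$.
Every sufficiently small $u$ now works.
\end{proof}

Fix such a $u$, and define
\[
 g(X)=G(u+X),\qquad S(X)=g(X)+g(-X)-2g(0).
\]
The function $g$ is convex and Lipschitz on $(-\infty,2u]$.
Hence $S$ is even and convex on $[-2u,2u]$.
With $\beta=G''(u)>0$ and some constant $\beta'>0$, we obtain
\begin{equation}
\label{eq:square}
 S(X)=\beta X^2+O(X^4)\quad\text{and}\quad S(X)\ge\beta'X^2\qquad\text{for }\abs X\le2u.
\end{equation}
The reduction does not need to know $\beta$ or $g(0)$.

We regard each index $j$ as a \emph{register} with \emph{value} $X_j=U(a_j)-u$.
Values always exceed $-u$.
The values in $[-u/2,u/2]$ correspond to the steepness values in a fixed compact interval $J\subseteq(0,\infty)$.
Register $1$ determines the \emph{scale}
\[
 \delta=D^\kappa U(Da_1).
\]
If $a_1\in J$, then $\delta\le2^{-cD}$ for a constant $c>0$.
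We use five types of \emph{constraints} on distinct registers:
\begin{gather*}
 X_i=0,\qquad X_i+X_j=0,\qquad X_i+X_j+X_k=0,\\
 g(X_i)+X_j=0,\qquad \delta+X_2=0.
\end{gather*}
Each of them can be written as
\begin{equation}
\label{eq:constraint}
 \sum_{j\in I}s_j^\kappa\,U(s_ja_j)=y,\qquad \abs I\le3,\quad s_j\in\{1,2,D\},\quad y\in\{u,2u,3u\},
\end{equation}
and all $s_j$ equal $1$ unless $\abs I=2$.

The constraints let us compute with registers.
Given a register with value $X$, one constraint on a new register produces $-X$, and likewise $-g(X)$.
To add $X$ and $Y$, we take three new registers with the constraints $X+X'=0$, $Y+Y'=0$ and $X'+Y'+W=0$, so that $W=X+Y$.
We call these three new registers a \emph{triple}.
Triples are pairwise disjoint, and no constraint with $\abs I=2$ involves two registers of the same triple.

The system for $\Psi'$ starts with the constraints $X_1=0$ and $\delta+X_2=0$.
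For each variable of $\Psi'$ it has a further register; let $Y$ be the vector of their values.
For an affine form $L$, put $\hat L=\delta\,L(Y/\delta)$, which is an integer linear form in $Y$ and $\delta$.
For each equation $\sum_k\pm L_k^2=0$ of $\Psi'$ we do the following, using $O(1)$ new registers:
\begin{enumerate}[nosep]
\item Compute each $\hat L_k$ and its negative.
\item Compute each $S(\hat L_k)$, using $g(X_1)$ for $g(0)$.
\item Compute $\sum_k\pm S(\hat L_k)$ and constrain the result to be $0$.
\end{enumerate}
Let $m$ be the total number of registers. It does not depend on $D$.

\begin{lemma}
\label{lem:arithmetic}
\begin{enumerate}[nosep,label=(\alph*)]
\item If $\Psi$ is satisfiable, then there are $a_1,\dots,a_m\in J$ with $X_1=0$ that satisfy all constraints up to an error of $O(\delta^4)$.
\item If $a_1\in J$ and $a_2,\dots,a_m>0$ satisfy all constraints up to an error of $\delta^{2.4}$, then $\Psi$ is satisfiable.
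\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x$ solve $\Psi'$. Its coordinates lie in $[-3,3]$.
Set $X_1=0$, $X_2=-\delta$ and $Y=\delta x$, and carry out all computations exactly.
Every value is either $O(\delta)$ or a signed sum of at most four numbers in $(0,G(2u)]$.
So every value lies in $[-u/2,u/2]$ and is realized by a steepness in $J$.
Only the final constraints in step~3 can be violated.
By~\eqref{eq:square}, their error is $\beta\delta^2\sum_k\pm L_k(x)^2+O(\delta^4)=O(\delta^4)$.

(b) Put $\zeta=\delta^{2.4}$.
The registers computed in step~1 have values $\pm\hat L_k+O(\zeta)$.
Both exceed $-u$, so $\abs{\hat L_k}\le u+O(\zeta)$.
Hence $g$ is only applied to values in $[-2u,2u]$, where it is Lipschitz.
Each equation takes $O(1)$ operations, and therefore
\[
 \sum_k\pm S(\hat L_k)=O(\zeta).
\]
For a range equation with registers $Y_i$ and $Y_i'$, this says $S(4Y_i-5\delta)+S(Y_i')=S(3\delta)+O(\zeta)=O(\delta^2)$.
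The lower bound in~\eqref{eq:square} shows that all entries of $Y$ are $O(\delta)$.
By the expansion in~\eqref{eq:square}, the point $x=Y/\delta$ satisfies every equation of $\Psi'$ up to $O(\delta^2+\zeta/\delta^2)=O(\delta^{0.4})\le2^{-\sqrt D}$.
The range equations then confine its coordinates to $[-4,4]$, and Observation~\ref{obs:gap} applies.
\end{proof}

\subsection{Global Construction}
\label{sec:global}

\paragraph{Slopes}
Partition the registers into blocks, each of which is a triple or a single register outside all triples.
If the $k$-th block is a triple, its lines get the slopes $10^k$, $2\cdot10^k$ and $-3\cdot10^k$.
Otherwise its line gets the slope $10^k$.
Three distinct slopes sum to zero if and only if they form a triple.
Indeed, in any other case the highest block involved contributes a nonzero multiple of $10^k$, and the lower blocks contribute at most $6\cdot10^{k-1}$ in absolute value.

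For distinct $i,j,k$, it follows from~\eqref{eq:difference} that
\begin{equation}
\label{eq:three}
 \ell_k=\frac{\alpha_k-\alpha_j}{\alpha_i-\alpha_j}\,\ell_i+\frac{\alpha_i-\alpha_k}{\alpha_i-\alpha_j}\,\ell_j+\Lambda(\alpha_i-\alpha_k)(\alpha_k-\alpha_j)(\alpha_i+\alpha_j+\alpha_k).
\end{equation}
So three lines are concurrent exactly if they form a triple.
This is the dual of the familiar encoding of zero sums by points on a cubic~\cite{GO}.

\paragraph{Constraint Points}
For each constraint~\eqref{eq:constraint}, choose a point $p$ with $\ell_j(p)=-s_j$ for all $j\in I$.
If $I=\{j\}$, take $P_j(0,-1)$.
If $\abs I=2$, the point is unique.
If $\abs I=3$, it exists by~\eqref{eq:three}, because $I$ is a triple and all $s_j$ equal $1$.
In each case $p$ is a rational point of $\Omega$.
It is far from every line $k\notin I$.
For $\abs I=1$ this holds because $p$ lies in a stripe.
For $\abs I\ge2$, apply~\eqref{eq:three} with $i,j\in I$: the last term is a nonzero multiple of $\Lambda$, while the first two have total absolute value at most $D^2$.

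We give $p$ the rational label $F(p)+\varsigma y$.
By~\eqref{eq:tail}, whenever all $a_j\ge D^{-5}$,
\begin{equation}
\label{eq:readout}
 \Bigl\lvert\,f_a(p)-\bigl(F(p)+\varsigma y\bigr)-\varsigma\Bigl(\sum_{j\in I}s_j^\kappa U(s_ja_j)-y\Bigr)\Bigr\rvert\le\omega.
\end{equation}

The frame and the constraint points form the \emph{basic instance}.
It has $\poly(m)$ data points with $\poly(m)$ bits each.
Let $E(f)$ be the error of $f$ on it.
Put $a^*=U^{-1}(u)$ and $\delta_0=D^\kappa U(Da^*)$.
By~\ref{A3}, we have $\log(1/\delta_0)=(\lambda+o(1))(a^*D)^\nu$.
In particular, every fixed power of $D$ is $\delta_0^{o(1)}$, and $\omega\le\delta_0^{100}$.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}[nosep,label=(\alph*)]
\item If $\Psi$ is satisfiable, then there is an ideal network $f_a$ with $a_1=a^*$, all $a_j\in J$, and $E(f_a)\le\delta_0^{7.9}$. This holds even if $T$ is not a test set.
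\item Let $T$ be a test set, and let $f$ be a network, possibly with an affine term, with $E(f)\le D^{-10}$. Then Theorem~\ref{thm:rigidity} applies with $\eta=\sqrt{E(f)}$, and $a_1=a^*+o(1)$.
\item If moreover $E(f)\le\delta_0^5$, then the steepness values of $f$ satisfy all constraints up to an error of $\delta^{2.4}$, and $\Psi$ is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $a$ from Lemma~\ref{lem:arithmetic}(a).
At rung points and posts, all $\abs{\ell_j}$ are at least $D^2$.
So the residual there is at most $\omega$, by~\eqref{eq:omega} and~\eqref{eq:tail}.
The same holds at the anchors, because $\sigma(0)=H(0)$ if $\kappa=0$.
At constraint points, the residual is $O(\delta_0^4)$ by~\eqref{eq:readout}.
There are fewer than $D$ data points, so $E(f_a)=O(D\delta_0^8)\le\delta_0^{7.9}$.

(b) All residuals are at most $\eta\le D^{-5}$, so Theorem~\ref{thm:rigidity} applies.
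By its part~\ref{R1} and~\eqref{eq:readout}, all constraints hold up to $\eta+\varepsilon+\omega\le2\varepsilon\le4/D$.
The constraint $X_1=0$ gives $a_1=a^*+o(1)$.

(c) By~(b), we have $a_1\in J$ and $\delta=\delta_0^{1+o(1)}$.
Now $2\varepsilon\le2D^4(\delta_0^{2.5}+\omega)\le\delta^{2.4}$, and Lemma~\ref{lem:arithmetic}(b) applies.
\end{proof}

\paragraph{Probes}
It remains to obtain a target error with polynomially many bits.
Fix a rational $q>1$ with $5<q^\nu<7$, and put $\rho=D^{-6}$.
The \emph{full instance} consists of the basic instance and the three \emph{probes}
\[
 p_r=P_1(\Lambda/2,\,-rqD),\qquad r=1,2,3,
\]
with labels $F(p_1)+\varsigma\rho$, $F(p_2)-2\varsigma\rho$ and $F(p_3)+\varsigma\rho$.
Its target error is $\gamma=6\rho^2$.

For a network $f$, put $y_r=(f-F)(p_r)$ and $B(f)=\varsigma(y_1-2y_2+y_3)$.
The error of $f$ on the full instance is
\begin{equation}
\label{eq:loss}
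 \gamma+E(f)+y_1^2+y_2^2+y_3^2-2\rho B(f).
\end{equation}

\begin{lemma}
\label{lem:full}
\begin{enumerate}[nosep,label=(\alph*)]
\item If $\Psi$ is satisfiable, then some ideal network has error less than $\gamma$ on the full instance, even if $T$ is not a test set.
\item Let $T$ be a test set. If a network $f$, possibly with an affine term, has error at most $\gamma$ on the full instance, then $E(f)\le\delta_0^5$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $f_a$ from Lemma~\ref{lem:basic}(a).
By~\eqref{eq:tail}, the number $\varsigma y_r$ is within $\omega$ of
\[
 (rqD)^\kappa\,U(rqDa^*)=\delta_0^{(rq)^\nu+o(1)}.
\]
Since $5<q^\nu<7$ and $(2q)^\nu>10$, we get $B(f_a)\ge\delta_0^7$ and $\sum_ry_r^2\le\delta_0^{10}$.
So~\eqref{eq:loss} is at most $\gamma+\delta_0^{7.9}+\delta_0^{10}-2\rho\delta_0^7<\gamma$.

(b) The basic instance is part of the full instance, so $E(f)\le\gamma\le D^{-10}$ and Lemma~\ref{lem:basic}(b) applies.
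The probes are collinear and equally spaced, so affine functions contribute nothing to $B(f)$.
They lie in the stripe of line $1$, below the line.
There $F$ and $A$ are affine.
By Theorem~\ref{thm:rigidity}\ref{R3}, the sum of the neurons $j\ne1$ is within $\omega$ of an affine function there.
By Theorem~\ref{thm:rigidity}\ref{R2} and $a_1=a^*+o(1)$, we have $c_1=O(1)$ and $z_1(p_r)=-(rqa^*+o(1))D$.
Hence $\abs{c_1\sigma(z_1(p_r))}\le\delta_0^{(rq)^\nu+o(1)}$, and
\[
 \abs{B(f)}\le\delta_0^{q^\nu+o(1)}+4\omega\le\delta_0^5.
\]
Since~\eqref{eq:loss} is at most $\gamma$, we conclude that $E(f)\le2\rho B(f)\le\delta_0^5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma$ be admissible.
Given $\Psi$, we obtain $T$ from Lemma~\ref{lem:test} and output the full instance with $m$ hidden neurons.
This takes polynomial time, since $u$, $q$ and $C$ are constants and the reduction never evaluates $\sigma$.
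If $\Psi$ is satisfiable, the result is a yes-instance by Lemma~\ref{lem:full}(a).
If $T$ is a test set and the result is a yes-instance, then $\Psi$ is satisfiable by Lemmas~\ref{lem:full}(b) and~\ref{lem:basic}(c).
For $\Phi$ and GELU, the set $T$ is computed deterministically.

For $\tanh$ and $\erf$, take the instance for $\sig$ and $\Phi$, respectively, and subtract $m/2$ from all labels.
An ideal network minus $m/2$ is a $\tanh$ or $\erf$ network with all output weights equal to $\frac12$.
Conversely, every $\tanh$ or $\erf$ network is a $\sig$ or $\Phi$ network plus a constant, and our lemmas allow an affine term.
Membership for the sigmoid and $\tanh$ is Proposition~\ref{prop:membership}.

Finally, consider the sigmoid or $\tanh$ with output weights in $[-1,1]$.
The networks constructed for yes-instances obey this bound.
The test set property was used only in Claim~\ref{cl:segments}, so it suffices to prove that claim for an explicit $T$ and for sigmoid networks with $\abs{c_i}\le2$.
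The sigmoid is holomorphic and bounded on the strip $\abs{\operatorname{Im}z}\le2$.
Use its Taylor polynomials on unit intervals inside $[-M,M]$ and the constants $0$ and $1$ outside.
This approximates it within $2^{-M}$ by a piecewise polynomial with $O(M)$ pieces of degree $O(M)$.
For a suitable $M=O(m)$, the function $f-F$ along each rung is thus within $2^{-K-3}$ of a piecewise polynomial in $\tau\in[0,1]$ with $\poly(m)$ pieces of degree $O(m)$.

The set where one of these $R$ approximations exceeds $2^{-K-2}$ in absolute value is a union of at most $Z'=\poly(m)$ intervals.
It avoids $T$, because $\eta\le2^{-K-3}$.
Let $T$ be the uniform grid of spacing $1/(2Z')$.
Then this set has measure at most $\frac12$, so its complement contains an interval of length at least $1/(2Z'+2)>2/D$.
On that interval, $\abs{f-F}\le2^{-K-1}$ along all rungs, as required.
\end{proof}

\section{Approximation and Precision}
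\label{sec:precision}

It suffices to treat admissible functions.
The passage to $\tanh$ and $\erf$ above preserves errors and rescales the weights by fixed constants.
Our instances have size $n\le\poly(m)$, while $D\ge2^{m^2}$.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We use the basic instance.
By Lemma~\ref{lem:basic}, we have $\mathrm{OPT}\le\delta_0^{7.9}$ if $\Psi$ is satisfiable.
If $\Psi$ is not satisfiable and $T$ is a test set, then $\mathrm{OPT}\ge\delta_0^5$.
Since $\log(1/\delta_0)=(\lambda+o(1))(a^*D)^\nu$, there is a rational constant $r>0$ such that $N=\lceil rD^\nu\rceil$ satisfies $\delta_0^{2.6}\le2^{-N}\le\delta_0^{2.5}$.
Then $\delta_0^{7.9}\le2^{-3N}$ and $2^{-2N}\le\delta_0^5$.
The number $N$ is computable in polynomial time, and $N\ge2^{n^c}$ for some constant $c>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:precision}]
Take the full instance for any satisfiable $\Psi$ and a test set $T$.
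By Lemma~\ref{lem:full}(a), some network has error strictly below $\gamma$.
By continuity, so does a network with rational weights and biases.

Now consider any solution.
By Lemmas~\ref{lem:full}(b) and~\ref{lem:basic}(c), it satisfies $\abs{X_1}\le\delta^{2.4}$ and $\abs{X_2+\delta}\le\delta^{2.4}$.
Hence $a_1,a_2\in J$ and $0<\abs{X_1-X_2}\le2\delta$.
By Lemma~\ref{lem:convex}, it follows that $0<\abs{a_1-a_2}=O(\delta)$, and the same holds for $1/a_1$ and $1/a_2$.
By the last statement of Theorem~\ref{thm:rigidity}, the absolute values of two weights of the network differ by a nonzero amount of size $O(\delta)$.
Two distinct rationals with denominators $b$ and $b'$ differ by at least $1/(bb')$.
So a rational solution needs at least $\log_2(1/\delta)-O(1)$ bits.
This is at least a constant multiple of $D$, and hence at least $2^{n^c}$ for some constant $c>0$.
\end{proof}

\end{document}
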